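# Sharp Information-Theoretic Bounds for Welfare Maximization with Supermodular and Superadditive Bidders

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much information is needed to allocate $m$ items among $k$ bidders whose valuations have complements. Mirrokni, Schapira and Vondrák asked for a lower bound for supermodular valuations in any query model, and for the correct value-query bound for superadditive valuations.

For supermodular valuations, we prove that randomized protocols with communication polynomial in $k$ and $m$ cannot achieve an approximation ratio of $\omega(1/\sqrt m)$. The example has at most $m^{3/2}$ bidders. Hence the optimal ratio is $\Theta(1/\sqrt m)$ for value, demand and general queries alike, with no logarithmic gap.

For superadditive valuations, we show that the example of Mirrokni, Schapira and Vondrák is the hardest possible, up to polynomial factors, over a wide range of ratios. For $8\sqrt m\le\alpha\le m$ and more than $\alpha$ bidders, the value-query complexity of achieving ratio $1/\alpha$ is $2^{m/\alpha}$, up to factors polynomial in $k$ and $m$. The upper bound is deterministic, holds for all monotone valuations, and uses unrestricted computation. The best previous upper bound was $2^{O(m/\alpha)}$.

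## 1 Introduction

In a combinatorial auction, a set $M$ of $m$ items is divided among $k$ bidders. Bidder $i$ has a valuation $v_i:2^M\to\mathbb R_+$, which is monotone and satisfies $v_i(\emptyset)=0$. The welfare of disjoint bundles $S_1,\dots,S_k$ is $\sum_i v_i(S_i)$, and $\mathrm{OPT}$ denotes its maximum. An algorithm achieves *ratio* $\rho$ if it finds an allocation of welfare at least $\rho\cdot\mathrm{OPT}$. A randomized algorithm must do so with probability at least $2/3$.

We count only the information obtained from the bidders, and place no limit on computation. There are three standard models, listed in increasing order of strength.

- **Value queries:** the algorithm names $i$ and $S$ and learns $v_i(S)$.
- **Demand queries:** the algorithm names $i$ and item prices, and learns a bundle that maximizes value minus price.
- **General queries:** the bidders write arbitrary messages on a shared blackboard, whose contents determine the allocation. The cost is the number of bits written.

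We consider three classes of valuations with complements. A valuation is *superadditive* if $v(S)+v(T)\le v(S\cup T)$ for disjoint $S,T$. It is *min-linear* if it is the minimum of finitely many nonnegative additive functions. It is *supermodular* if $v(S)+v(T)\le v(S\cup T)+v(S\cap T)$ for all $S,T$. Each of these classes contains the next [10].

Mirrokni, Schapira and Vondrák [10] proved that polynomially many value queries cannot achieve ratio $\log^{1+\epsilon}m/m$ for min-linear valuations. They left two questions about complements. One was to prove any information-theoretic lower bound for supermodular valuations. The other was to close the gap between their bound and the ratio $\sqrt{\log m}/m$ of Holzman et al. [6]. Our results are as follows.

**Theorem:** *With up to $m^{3/2}$ supermodular bidders, achieving a ratio of $\omega(1/\sqrt m)$ requires superpolynomial communication, even for randomized protocols.*

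This is tight in all three models. Blumrosen and Nisan [2] achieve ratio $\Omega(1/\sqrt m)$ with polynomially many demand queries. A demand query to a supermodular valuation is a submodular minimization problem, so it can be answered with polynomially many value queries [5].

The closest earlier lower bound is due to Nisan [11], who showed that beating ratio $1/k$ for general valuations takes $\exp(\Omega(m/k^2))$ bits. His valuations are not supermodular, and his bound rules out polynomial communication only for ratios $\omega(\sqrt{\log m/m})$. Single-minded bidders are supermodular, and for them ratio $m^{-1/2+\epsilon}$ is computationally hard [8]. They give no information-theoretic bound, since they can be described in full with polynomially many bits.

Logarithmic gains are possible for neighbouring classes. With polynomially many value queries, Qiu and Weinberg [12] achieve ratio $\Omega(\sqrt{\log m/m})$ for subadditive valuations and $\Omega(\log m/m)$ for general ones. Our theorem shows that supermodular valuations admit no such gain over $1/\sqrt m$.

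**Theorem:** *Let $8\sqrt m\le\alpha\le m$. For arbitrary valuations, ratio $1/\alpha$ can be achieved deterministically with $2^{m/\alpha}\,\mathrm{poly}(k,m)$ value queries. For $k>\alpha$ this is optimal up to a factor $\mathrm{poly}(k,m)$, even for min-linear valuations and randomized algorithms.*

The lower bound here is the example of [10] with its parameters left free. Our contribution is the algorithm, which shows that in this range no other example is substantially harder.

Qiu and Weinberg [12] had already found the correct order of the exponent, with a mechanism that makes $2^{O(m/\alpha)}$ queries per bidder when $m/\alpha=\Omega(\log m)$. It queries all unions of $4m/\alpha$ chunks in each of many partitions, so the base of its exponential is at least $16$. We obtain the optimal base $2$. Unlike their mechanism, our algorithm is adaptive, and we claim neither truthfulness nor a comparable running time.

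## 2 Communication Complexity of Supermodular Welfare Maximization

This section gives an auction with supermodular bidders in which it is hard to tell whether the optimal welfare is $\Omega(\sqrt m)$ or bounded by a constant.

**Theorem 2.1.** *There is an absolute constant $A$ such that the following holds for every integer $a\ge1$ and all $m\ge m_0(a)$. Any randomized protocol that achieves ratio $Aa^{7/2}/\sqrt m$ for $m$ items and at most $m^{3/2}$ supermodular bidders communicates more than $m^a$ bits.*

All values in the example are integers of size $O(a^2)$, so the answer to a value or demand query takes $O(m)$ bits. This gives the following.

**Corollary 2.2.** *For supermodular valuations, no algorithm with cost polynomial in $k$ and $m$ achieves ratio $\omega(1/\sqrt m)$ in any of the three models.*

As in [11], we reduce from multiparty set disjointness.

**Theorem 2.3** (Gronemeier [4]). *Suppose that each of $q$ parties holds a subset of an $N$-element universe. The subsets are promised either to be pairwise disjoint, or to share one element and be otherwise disjoint. Deciding which case holds, with error at most $1/3$, takes $\Omega(N/q)$ bits on a blackboard.*

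The universe will be a linear code, and the items will be linear equations in an unknown codeword. A bidder regards each relevant item that she does *not* receive as a constraint. Her value is a convex function of the dimension of the solution space, which makes it supermodular. When a single codeword survives, there is enough slack to let the value depend on whether it lies in her private set.

If a bidder can tolerate only a constant number of lost items, each of them must carry $\Omega(\log m)$ bits about the codeword. Yet we can afford only $O(1)$ items per pair of winning bidders. We meet both requirements by letting many pairs compete for the same item. This uses the classical fact that the graph of a map that is linear over a subfield determines few directions (see [13]). Changing a rank function on selected flats is familiar from oracle lower bounds for matroids [7].

Fix an integer $c\ge2$, and put
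$$n=4c+3,\qquad h=4n.$$
Let $p\ge 2h$ be a prime, let $q=p^h$, and view $F=\mathbb F_q$ as a vector space over $\mathbb F_p$. Throughout this section, linearity, dimension and lines are over $\mathbb F_p$. We use three objects.

- The Gabidulin code [3],
$$\mathcal C=\Big\{z\mapsto\sum_{j=0}^{c-1}a_jz^{p^j}\ :\ a_j\in F\Big\}.$$
It consists of $q^c$ linear maps $F\to F$ and has dimension $ch$. A nonzero codeword has at most $p^{c-1}$ roots, so it cannot vanish on $c$ linearly independent vectors.

- Linear functionals $\lambda_1,\dots,\lambda_{2h-1}:F\to\mathbb F_p$, any $h$ of which are linearly independent. Since $p\ge2h$, the rows of a Vandermonde matrix will do.

- The permutation given by the next lemma.

**Lemma 2.4.** *There is a permutation $\pi$ of $F$ such that, for every $X\subseteq F$ with $|X|=h$, at least one of $X$ and $\pi(X)$ contains $n$ linearly independent vectors.*

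*Proof.* Choose $\pi$ uniformly at random. If it fails, then there are subspaces $V,V'$ of dimension $n-1$ such that $\pi$ maps $h$ points of $V$ into $V'$. For a fixed pair of subspaces, this has probability at most
$$|V|^h(|V'|/q)^h\le q^{-h/2}=q^{-2n}.$$
There are at most $q^{2n-2}$ pairs. $\square$

**Items.** There is one *site item* for each $x\in F$. There is also one *equation item* $(g,\ell,j,\varphi)$ for each $g\in\{1,2\}$, affine line $\ell\subseteq F$, index $j\in[2h-1]$ and affine function $\varphi:\ell\to\mathbb F_p$. A codeword $f$ *satisfies* this item if $\lambda_j(f(z))=\varphi(z)$ for all $z\in\ell$. The number of items is
$$q+2\cdot\frac{q(q-1)}{p(p-1)}\cdot(2h-1)\,p^2\ \le\ 4hq^2.$$

**Bidders.** There is a bidder $b=(x,y_1,y_2)$ for every element of $F^3$. We call $x$ her *site*, and write $x_1=x$ and $x_2=\pi(x)$. The equation items relevant to her are
$$E_b=\{(g,\ell,j,\varphi):\ x_g\in\ell,\ \varphi(x_g)=\lambda_j(y_g)\}.$$
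For a bundle $S$, define the linear space
$$W_b(S)=\{(f,\tau)\in\mathcal C\times\mathbb F_p:\ \lambda_j\circ f=\tau\varphi\text{ on }\ell\ \text{ for all }(g,\ell,j,\varphi)\in E_b\setminus S\}.$$

**Valuations.** The parties in the disjointness problem are the $q$ sites. Party $x$ holds a set $D_x\subseteq\mathcal C$ and simulates all bidders with site $x$. For a subspace $W$ of $\mathcal C\times\mathbb F_p$, put
$$\psi_x(W)=\begin{cases}2\dim W-2&\text{if }\dim W\ge2,\\ 1&\text{if }W\text{ is spanned by }(f,1)\text{ for some }f\in D_x,\\ 0&\text{otherwise.}\end{cases}$$
We set $v_b(S)=\psi_x(W_b(S))$ if $S$ contains the site item $x$, and $v_b(S)=0$ otherwise. All values are integers between $0$ and $2ch$.

**Lemma 2.5.** *Each $v_b$ is normalized, monotone and supermodular.*

*Proof.* Write $\psi=\psi_x$. It is monotone under inclusion and satisfies $\psi(W)\ge2\dim W-2$ for every $W$. We first show that
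$$\psi(U)+\psi(V)\le\psi(U\cap V)+\psi(U+V)\tag{1}$$
for all subspaces $U,V$. If they are nested, this is an equality. If both have dimension at least $2$, it follows from
$$\dim U+\dim V=\dim(U\cap V)+\dim(U+V).$$
In the remaining case we may assume that $\dim U=1$, $U\not\subseteq V$ and $\dim V=d\ge1$. The right side of (1) is then $2d$, and the left side is at most $1+\max\{1,2d-2\}\le2d$.

By definition, $W_b(S\cap T)=W_b(S)\cap W_b(T)$ and $W_b(S\cup T)\supseteq W_b(S)+W_b(T)$. Thus $v_b$ is monotone, and (1) gives the supermodular inequality when both $S$ and $T$ contain the site item. If one of them lacks it, that set has value $0$, and the inequality follows from monotonicity and nonnegativity. Finally, $v_b(\emptyset)=0$. $\square$

**Lemma 2.6.** *If some $f$ lies in every $D_x$, then $\mathrm{OPT}\ge q$.*

*Proof.* For each site $x$, choose the bidder $b=(x,f(x_1),f(x_2))$. Give her the site item $x$ and all items of $E_b$ that $f$ does not satisfy. Her space $W_b$ then contains $(f,1)$, so her value is at least $1$.

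It remains to check that the bundles are disjoint. Suppose that $(g,\ell,j,\varphi)$ is relevant to the chosen bidders at two sites $x\ne x'$. The affine functions $\varphi$ and $\lambda_j\circ f$ agree at the distinct points $x_g,x'_g$ of $\ell$, so they agree on all of $\ell$. Hence $f$ satisfies this item, and neither bidder receives it. $\square$

**Lemma 2.7.** *If the sets $D_x$ are pairwise disjoint, then $\mathrm{OPT}<2ch^2$.*

*Proof.* It suffices to show that in any allocation $(S_b)$, fewer than $h$ bidders have positive value. Suppose that $h$ of them do. Each holds her site item, so their sites are distinct. By Lemma 2.4, there are an index $g\in\{1,2\}$ and a set $B$ of $n$ of these bidders whose points $x_g$ are linearly independent.

Take two bidders $b=(x,y_1,y_2)$ and $b'=(x',y'_1,y'_2)$ in $B$, and let $\ell$ be the line through $x_g$ and $x'_g$. For each $j$, let $\varphi_j$ be the affine function on $\ell$ with
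$$\varphi_j(x_g)=\lambda_j(y_g),\qquad\varphi_j(x'_g)=\lambda_j(y'_g).$$
The $2h-1$ items $(g,\ell,j,\varphi_j)$ are relevant to both bidders, and one of the two misses at least $h$ of them. Choose such a bidder, say $b$, and draw an arc $b\to b'$. Every $(f,\tau)\in W_b(S_b)$ satisfies $\lambda_j(f(x'_g)-\tau y'_g)=0$ for $h$ values of $j$, and therefore
$$f(x'_g)=\tau y'_g.\tag{2}$$

These arcs form a tournament on $B$ with average in-degree $2c+1$. By convexity,
$$\sum_{b\in B}\binom{\mathrm{indeg}(b)}2\ \ge\ n\binom{2c+1}2=c\binom n2 .$$
So some two bidders $u,u'\in B$ have $c$ common out-neighbours.

Let $W^*$ be the space of pairs $(f,\tau)$ that satisfy (2) for each of these $c$ out-neighbours. If $(f,0)\in W^*$, then $f$ vanishes on $c$ independent vectors, so $f=0$. Hence $\dim W^*\le1$.

Both $W_u(S_u)$ and $W_{u'}(S_{u'})$ are contained in $W^*$. Since $u$ and $u'$ have positive value, both spaces equal $W^*$. Moreover, $W^*$ is spanned by a vector $(f,1)$ where $f$ belongs to the private sets at both of their sites. This contradicts disjointness. $\square$

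*Proof of Theorem 2.1.* Take $c=2a+2$, and let $p$ be the largest prime with $4hp^{2h}\le m$. For large $m$ we have $p\ge2h$, and the prime number theorem gives $q\ge\frac13\sqrt{m/h}$. Add worthless items to bring their number to $m$. There are $q^3\le m^{3/2}$ bidders.

Since $c,h=O(a)$, we can choose the absolute constant $A$ so that
$$\frac{Aa^{7/2}}{\sqrt m}\ \ge\ \frac{6ch^{5/2}}{\sqrt m}\ \ge\ \frac{2ch^2}{q}.$$
The parties run the protocol, and then each announces the total value of the bidders it simulates. This costs $O(q\log m)$ further bits. They report a common element if the welfare is at least $2ch^2$. By Lemmas 2.6 and 2.7, they are correct with probability at least $2/3$.

Theorem 2.3 with $N=q^c$ shows that they use $\Omega(q^{c-1})=\Omega_a(m^{a+1/2})$ bits. For large $m$, the protocol alone therefore uses more than $m^a$ bits. $\square$

## 3 The Exact Value-Query Exponent for Superadditive Welfare Maximization

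This section shows that the superadditive example of [10] cannot be improved by more than a polynomial factor, for any ratio between $1/m$ and $1/(8\sqrt m)$.

**Theorem 3.1.**

1. *For $\sqrt m\le\alpha\le m$ and $k=\lfloor\alpha\rfloor+1$ min-linear bidders, any randomized algorithm with ratio $1/\alpha$ makes at least $2^{m/\alpha}/12-k$ value queries.*
2. *For $8\sqrt m\le\alpha\le m$ and any $k$ valuations, a deterministic algorithm achieves ratio $1/\alpha$ with $2^{m/\alpha}\,\mathrm{poly}(k,m)$ value queries.*

Adding bidders with zero valuations and solving for $\alpha$ gives the sharp constant in the approximation ratio.

**Corollary 3.2.** *Let $m\le k\le m^{O(1)}$ and $m^{\omega(1)}\le Q\le2^{\sqrt m/8}$. The best ratio achievable with $Q$ value queries is $(1+o(1))\log_2Q/m$ for min-linear, superadditive and general valuations.*

We begin with the first part, which follows [10].

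*Proof of Theorem 3.1, part 1.* Put $d=\lfloor m/k\rfloor-1$. Since $\alpha\ge\sqrt m$, we have $d\ge m/\alpha-3$. If $d\le0$, the claimed bound is negative, so assume $d\ge1$.

Reserve one private item for each bidder. Take a set $M_1$ of $kd$ other items, and partition it uniformly at random into sets $T_1,\dots,T_k$ of size $d$. Call a bundle *small* if it contains at most half of $M_1$. Bidder $i$ has value $1$ for a bundle that contains her private item and either contains $T_i$ or is not small. All other bundles have value $0$.

This valuation is the minimum of $|S\cap B|$ over all sets $B$ that meet every bundle of value $1$, so it is min-linear. Since $\mathrm{OPT}=k>\alpha$, the algorithm must satisfy two bidders. One of them, say $i$, must then receive a small bundle containing $T_i$.

Fix the random bits of an algorithm that makes at most $Q$ queries, and run it on the valuations obtained by omitting the sets $T_i$. Its queries and output specify at most $Q+k$ pairs $(i,S)$. Unless one of these has $S$ small and $T_i\subseteq S$, the algorithm behaves identically on the true valuations, and fails. For each pair this event has probability at most $2^{-d}$. Hence $(Q+k)2^{-d}\ge2/3$. $\square$

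The algorithm keeps a list of all descriptions of an optimal allocation that have not been refuted, as in the halving algorithm of learning theory [9]. In each round it proposes an allocation. The answers either confirm the proposal or eliminate a $2^{-m/\alpha}/\mathrm{poly}(k,m)$ fraction of the list.

The proposals come from random partitions, as in colour-coding [1] and in [12]. Those methods wait for a single partition that suits all the relevant sets at once. For us it is enough that each part contains a noticeable fraction of the candidates for its own bidder. We therefore pay the largest of the bidders' costs instead of their product.

For the rest of the proof, assume $8\sqrt m\le\alpha\le m$, so that $m\ge64$. Put
$$\beta=\alpha-2,\qquad L=m/\beta,\qquad\Gamma=km^3.$$
Then $1\le L\le m/\alpha+1$ and $\beta\ge50L$.

**Definition 3.3.** A *bid* is a triple $(i,T,\nu)$ consisting of a bidder, a nonempty bundle and a value $\nu\in\{1/m,\dots,(m-1)/m\}$. Two bids *conflict* if they have the same bidder or their bundles intersect. A *plan* is a set of pairwise non-conflicting bids of total value at least $\beta$. A bid $(i,S,\nu)$ *covers* a plan if the plan contains a bid $(i,T,\nu)$ with $T\subseteq S$.

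**Lemma 3.4.** *For every probability distribution on plans, there are pairwise non-conflicting bids of total value at least $1$, each of which covers a random plan with probability at least*
$$\epsilon=\frac{2^{-L-2}}{m\Gamma^2}.$$

*Proof of Theorem 3.1, part 2, assuming Lemma 3.4.* Query every $v_i(M)$ and let $V$ be the largest answer. Then $V\le\mathrm{OPT}\le mV$, and we may assume $V>0$. Consider the targets $\tau=V(1+1/m)^j$ for $j=1,2,\dots$, up to the first one that exceeds $mV$. For each of these $O(m\log m)$ targets, rescale the valuations so that $\tau=1$ and run the following procedure.

> Let $H$ be the set of all plans. While $H$ is nonempty, apply Lemma 3.4 to the uniform distribution on $H$, and query $v_i(S)$ for each resulting bid $(i,S,\nu)$. If $v_i(S)\ge\nu$ for all of them, record this allocation and stop. Otherwise choose a bid with $v_i(S)<\nu$, and delete from $H$ all plans that it covers.

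The output is the best of the recorded allocations and the allocations that give $M$ to one bidder.

There are at most $((k+1)m)^m$ plans, and each unsuccessful round deletes at least an $\epsilon$ fraction of those remaining. So the procedure takes $O(\epsilon^{-1}m\log(km))$ rounds of at most $m$ queries each. The total is $2^{m/\alpha}\,\mathrm{poly}(k,m)$.

If $V\ge\mathrm{OPT}/\alpha$, we are done. Otherwise some target satisfies
$$\mathrm{OPT}/\alpha\le\tau<(1+1/m)\,\mathrm{OPT}/\alpha.$$
After rescaling by this target, all values are below $1$ and $\mathrm{OPT}\ge\alpha-1$. Round the values in an optimal allocation down to multiples of $1/m$, and discard the zeros. At most $m$ bidders had positive value, so the loss is at most $1$, and the result is a plan.

Each bid $(i,T,\nu)$ in this plan has $v_i(T)\ge\nu$. By monotonicity, the plan is never deleted. The procedure therefore records an allocation of welfare at least $\tau\ge\mathrm{OPT}/\alpha$. $\square$

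It remains to prove Lemma 3.4. Fix a distribution on plans, and let the *weight* $x_b$ of a bid $b$ be the probability that a random plan contains it.

The *type* of the bid $(i,T,\nu)$ is $(i,|T|,\nu)$. There are at most $km^2=\Gamma/m$ types. For a type $c$, write $t_c$ for its bundle size, $\nu_c$ for its value, and $x_c\le1$ for the total weight of its bids. For a set $R$ of types, let $t(R)$ and $\nu(R)$ be the corresponding sums. Every plan has value at least $\beta$ and uses at most $m$ items, so
$$\sum_cx_c\nu_c\ge\beta,\qquad\sum_cx_ct_c\le m.\tag{3}$$

Define
$$Z(R)=\sum\prod_{c\in R}x_{b_c},$$
where the sum is over all choices of pairwise non-conflicting bids $b_c$, one of each type $c\in R$. In particular, $Z(\emptyset)=1$. When $Z(R)>0$, put $y_R(c)=Z(R\cup\{c\})/Z(R)$ for $c\notin R$, and $y_R(c)=0$ for $c\in R$.

To interpret $y_R$, draw one of the tuples $(b_c)$ with probability proportional to its term in $Z(R)$. Then $y_R(c)$ is the expected weight of the bids of type $c$ that conflict with no member of the tuple. The bids that conflict with a fixed bid of size $t$ have total weight at most $t+1\le2t$. Hence
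$$0\le y_R(c)\le x_c,\qquad\sum_c\big(x_c-y_R(c)\big)\le2t(R).\tag{4}$$

Let $w_c(S)$ be the total weight of the bids of type $c$ whose bundles lie in $S$. If $c$ has bidder $i$, then the bid $(i,S,\nu_c)$ covers a random plan with probability at least $w_c(S)$.

**Claim 3.5.** *Let $R$ be a nonempty set of types and let $\gamma>0$. Suppose that $Z(R)>0$ and that $Z(R)\ge\gamma Z(R\setminus\{c\})$ for all $c\in R$. Let $(p_c)_{c\in R}$ be positive numbers with sum at most $1$. Then there are disjoint sets $(S_c)_{c\in R}$ with $w_c(S_c)\ge\gamma p_c^{t_c}/m$ for all $c\in R$.*

*Proof.* Since $Z(R)>0$, the types in $R$ have distinct bidders and $|R|\le m$. Assign the items independently, placing each in $S_c$ with probability $p_c$ and leaving it unassigned with the remaining probability. Put $X_c=w_c(S_c)/p_c^{t_c}$. Expanding the product gives
$$\mathbb E\prod_{c\in R'}X_c=Z(R')\qquad\text{for every }R'\subseteq R.$$
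Let $\eta$ be the largest value of $\min_cX_c$ over all outcomes. In every outcome,
$$\prod_{c\in R}X_c\ \le\ \eta\sum_{c\in R}\ \prod_{c'\in R\setminus\{c\}}X_{c'}.$$
Taking expectations gives $Z(R)\le\eta\,|R|\,Z(R)/\gamma$, so $\eta\ge\gamma/m$. $\square$

**Claim 3.6.** *Let $z_1,\dots,z_r>0$. Then $\sum_j2^{-1/z_j}<1$ if $\sum_jz_j\le1.8$, and also if $r=2$ and $z_1+z_2<2$.*

*Proof.* The inequality $e^u\ge eu$ gives $2^{-1/z}\le z/(e\ln2)$. Since $e\ln2>1.8$, this proves the first statement.

For the second, put $u=(z-1)\ln2$. The number $1+u$ lies between $1$ and $z$, so
$$\frac uz\le\frac u{1+u}\le\ln(1+u).$$
Therefore
$$2^{-1/z}=\tfrac12e^{u/z}\le\tfrac12+\tfrac{\ln2}2(z-1).$$
Add these inequalities for $z_1$ and $z_2$. $\square$

*Proof of Lemma 3.4.* We will find sets of types $R'\subseteq R$ such that:

1. $R$ satisfies the hypotheses of Claim 3.5 with $\gamma=\Gamma^{-2}$;
2. $\nu(R')\ge1$;
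3. either $t(R')\le1.8L$, or $|R'|=2$ and $t(R')\le2L+2$.

To see that this suffices, put $p_c=2^{-(L+2)/t_c}$ for $c\in R'$. By Claim 3.6 these numbers sum to less than $1$, so we can give the types in $R\setminus R'$ small positive probabilities as well. Claim 3.5 then provides disjoint sets with $w_c(S_c)\ge\epsilon$ for all $c\in R'$, and these sets define the required bids.

Call a type *cheap* if
$$t_c\le\min\{1.2L\nu_c,\ L+1\}.$$
Among all sets of cheap types of total value at most $2$, let $P$ maximize $\Gamma^{|P|}Z(P)$. Comparing $P$ with its subsets shows that $Z(P)>0$ and that $Z(P)\ge Z(P\setminus\{c\})/\Gamma$ for all $c\in P$.

*Case 1: $\nu(P)\ge1$.* Take $R=P$, and let $R'$ be a minimal subset of value at least $1$. All values are below $1$, so $|R'|\ge2$. If $|R'|=2$, then $t(R')\le2L+2$. If $|R'|\ge3$, removing its least valuable member leaves value below $1$. That member thus has value below $1/2$, so $\nu(R')<3/2$ and $t(R')\le1.8L$.

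*Case 2: $\nu(P)<1$.* Any cheap type can be added to $P$ without exceeding value $2$. By maximality, $y_P(c)\le1/\Gamma$ for every cheap $c$. So (4) gives
$$\sum_{c\text{ cheap}}x_c\ \le\ 2t(P)+1/m\ \le\ 4L.\tag{5}$$

Define the *excess* of a type by $e_c=t_c-L\nu_c>-L$. By (3), $\sum_cx_ce_c\le0$. Let $\theta$ be the least nonnegative number such that $e_c\ge-\theta$ whenever $x_c\ge1/\Gamma$. Note that $\theta<L$.

Every type of negative excess is cheap, and the types with $x_c<1/\Gamma$ have total weight at most $1/m$. Together with (5), this gives
$$\sum_{c:\,e_c>0}x_ce_c\ \le\ \sum_{c:\,e_c<0}x_c|e_c|\ \le\ 4L\theta+1.\tag{6}$$

If $\theta>0$, choose a type $s$ with $x_s\ge1/\Gamma$ and $e_s=-\theta$, and put $P_0=\{s\}$. If $\theta=0$, put $P_0=\emptyset$. In both cases $t(P_0)\le L$.

Let $G$ be the set of types that are not cheap and have $y_{P_0}(c)\ge1/\Gamma$. By (3), (4) and (5),
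$$\sum_{c\in G}x_c\nu_c\ \ge\ \sum_{c\in G}y_{P_0}(c)\,\nu_c\ \ge\ \beta-2L-4L-1\ \ge\ 40L.$$
Comparing this with (6), we find a type $u\in G$ with
$$e_u\le\nu_u(\theta+1)/10.$$
Since $\theta+1\le2L$, it follows that $t_u\le1.2L\nu_u$. But $u$ is not cheap, so $t_u>L+1$. Consequently
$$L(1-\nu_u)+1\ <\ e_u\ \le\ (\theta+1)/10.$$

This forces $\theta>9$, so $P_0=\{s\}$ and $e_u<\theta$. It also gives $L(1-\nu_u)<\theta<L\nu_s$, that is, $\nu_u+\nu_s>1$. Moreover,
$$t_u+t_s=L(\nu_u+\nu_s)+e_u-\theta<2L.$$
Finally, $Z(\{s,u\})=x_s\,y_{P_0}(u)\ge\Gamma^{-2}$, while $Z(\{s\})$ and $Z(\{u\})$ are at most $1$. So $R=R'=\{s,u\}$ has all three properties. $\square$

**Remark 3.7.** The restriction $\alpha=\Omega(\sqrt m)$ in Theorem 3.1 cannot be relaxed by more than a factor $O(\sqrt{\log m})$. In the proof of part 1, a small bundle contains $T_i$ with probability at most
$$\prod_{j=0}^{d-1}\frac{kd/2-j}{kd-j}\ \le\ 2^{-d}e^{-(d-1)/(2k)}.$$
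Take $k\ge2$ and $\alpha=k-1/m$. The same proof then gives $Q+k=\Omega\big(2^{m/\alpha}e^{m/(2k^2)}\big)$. When $k=o(\sqrt{m/\log m})$, this exceeds $2^{m/\alpha}$ by a superpolynomial factor.

## 4 Open Questions

Two questions remain.

- Our supermodular example has $\Theta(m^{3/2})$ bidders for fixed $a$, and only $\Theta(\sqrt m)$ of them win. How many bidders are needed before polynomial communication is limited to ratio $O(1/\sqrt m)$? We have also made no attempt to optimize the factor $a^{7/2}$ in Theorem 2.1.

- The algorithm of Section 3 is adaptive and maintains an exponentially long list. For $\alpha\ge8\sqrt m$, can ratio $1/\alpha$ be achieved in *time* $2^{m/\alpha}\,\mathrm{poly}(k,m)$? Can it be achieved with that many non-adaptive value queries?
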